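# A Short Proof of the Finite-Time Lower Bounds for the Two-Armed Bandit Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the finite-time minimax lower bound of Kulkarni and Lugosi for the two-armed bandit problem. If the arms are pulled $T_1$ and $T_2$ times in $n$ rounds, then $(T_1+s)(T_2+s)\ge s(n+s)$ for every $s>0$. We multiply this inequality by the likelihood ratio, take logarithms, and average. One line of convexity then gives the theorem for all values of its parameters, and without the tail-probability factor of the original statement. The argument needs no reduction to hypothesis testing and no inequality between divergences. We also prove the companion bound for small sample sizes, and we show by an example that the lemma behind the original proofs is false as stated.

**Key Words:** two-armed bandit, minimax regret, lower bound, change of measure, Jensen's inequality

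## 1 Introduction

The two-armed bandit problem goes back to Thompson [11] and Robbins [10]. A player repeatedly pulls one of two arms, each of which pays independent rewards from an unknown distribution. The regret is the gap $\Delta$ between the two means times the expected number of pulls of the worse arm. Lai and Robbins [8] proved that the regret of a uniformly good rule grows at least logarithmically. Kulkarni and Lugosi [7] gave a minimax counterpart for every rule and every horizon $n$. Their main result, Theorem 1 of [7], bounds from below the larger of the regrets in two configurations that differ in one arm. Their proof rests on a lemma that fails for some adaptive rules (see the remark in Section 3).

The shortest arguments we know for bounds of this kind combine a formula for the divergence between the two laws of the observations with an information inequality. The closest is that of Bubeck, Perchet, and Rigollet [3, Theorem 6], written for a Gaussian example. They view each round as a hypothesis test and apply the Bretagnolle–Huber inequality [2]. They prove that inequality by passing from the errors of a test to the overlap of two densities, then to the Hellinger affinity, and then to the divergence. Their argument extends to general densities and could replace our Lemma 1 in the proof of Theorem 1. The textbook version [9, Lemma 16.3] uses a single test and loses a factor of two. Garivier, Ménard, and Stoltz [6] use instead the data-processing inequality, extended to bounded random variables, and estimates of the binary divergence. See [1] for a recent account of these methods. We have not found a derivation of the precise bound of [7] in this literature.

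In this paper we dispense with the tests and the information inequalities, and work directly with the numbers of pulls $T_1$ and $T_2$. The whole proof consists of the two standard properties of the likelihood ratio, Jensen's inequality, the fact that $T_1T_2\ge0$, and one line of algebra.

Several ingredients are old. The change of measure is the one used in [7, 8]. The formula for the mean log-likelihood ratio is Wald's identity, which is also the divergence formula of [3, 6, 9]. Applying Jensen's inequality after a change of measure is the easy half of the Donsker–Varadhan formula [5], from which the Bretagnolle–Huber inequality can also be derived [4]. Applying it separately to two factors is an idea from [2], where the factors are $\min(1,Z)$ and $\max(1,Z)$ for a likelihood ratio $Z$. What we believe to be new is the choice of the factors $T_1+s$ and $(T_2+s)Z$, whose expectations are controlled directly by the two regrets, and the convexity step that recovers the full statement of [7].

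## 2 Formulation and Lower Bounds

Let $f_{\theta_1}$, $f_{\theta_1'}$, and $f_{\theta_2}$ be probability densities with respect to a $\sigma$-finite measure $\lambda$ on the real line, with respective means $m_2+\Delta$, $m_2-\Delta$, and $m_2$, where $\Delta>0$. We compare the configurations $\Theta=(\theta_1,\theta_2)$ and $\Theta'=(\theta_1',\theta_2)$. The better arm is arm 1 under $\Theta$ and arm 2 under $\Theta'$.

Write $Y_i$ and $W_i$ for the rewards that arms 1 and 2 would pay at time $i$. These variables are independent. Each $W_i$ has density $f_{\theta_2}$, and each $Y_i$ has density $f_{\theta_1}$ under $\Theta$ and $f_{\theta_1'}$ under $\Theta'$. An adaptive allocation rule chooses an arm $\phi_i\in\{1,2\}$ and observes $X_i=Y_i$ if $\phi_i=1$, and $X_i=W_i$ otherwise. The choice $\phi_i$ is a measurable function of $X_1,\ldots,X_{i-1}$ and of a randomizing variable $U$, which is independent of all the $Y_j$ and $W_j$ and has the same law in both configurations.

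Let $T_1$ and $T_2=n-T_1$ count the pulls of the two arms up to time $n$, and put

$$t_1=E_{\Theta'}[T_1],\qquad t_2=E_\Theta[T_2].$$

The two regrets are then $R_n(\Theta')=\Delta t_1$ and $R_n(\Theta)=\Delta t_2$.

Let $\ell=f_{\theta_1}/f_{\theta_1'}$, with $\ell=1$ where the denominator vanishes. The bounds depend on the Kullback–Leibler divergence

$$I=-E_{\Theta'}[\log \ell(Y_1)],$$

which is positive because the means differ. Logarithms are natural. We assume $I<\infty$, since otherwise the bounds below are zero. Thus $\log\ell(Y_1)$ is integrable under $\Theta'$. Following [7], for $\alpha>0$ and $c>0$ define

$$p_{\alpha,k}=P_{\Theta'}\left\{\sum_{i=1}^k\log\ell(Y_i)\le-\alpha I\right\},
\qquad
\Lambda_{\alpha,c}=e^{-\alpha I}\left(1-\max_{1\le k\le c}p_{\alpha,k}\right),$$

where $k$ is an integer and an empty maximum is zero.

**Theorem 1** *Let $n\ge1$, $a\in(0,1)$, and $c\in(0,n)$. Every adaptive allocation rule satisfies*

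$$\max(R_n(\Theta),R_n(\Theta'))\ge\Delta\min\left(c(1-a),\,(n-c)\,a\,e^{-cI}\right). \tag{1}$$

*In particular, for every $\alpha>c$,*

$$\max(R_n(\Theta),R_n(\Theta'))\ge\Delta\min\left(c(1-a),\,(n-c)\,a\,\Lambda_{\alpha,c}\right). \tag{2}$$

Inequality (2) is Theorem 1 of [7], where $a$ and $c$ are called $a_n$ and $c_n$. To apply it one must estimate $p_{\alpha,k}$, which is done in [7] through the variance of $\log\ell(Y_1)$. With (1) no such estimate is needed.

**Corollary 1** *Let $\epsilon\in(0,1)$ and $n\ge2$. If $n^\epsilon\ge(\log n)/(\epsilon I)$, then*

$$\max(R_n(\Theta),R_n(\Theta'))\ge\Delta(1-\epsilon)^2\,\frac{\log n}{I}.$$

**Proof.** Use (1) with $a=\epsilon$ and $c=(1-\epsilon)(\log n)/I$. The hypothesis gives $c\le(1-\epsilon)\epsilon n^\epsilon\le\epsilon n$. Hence $(n-c)ae^{-cI}\ge(1-\epsilon)\epsilon n^\epsilon\ge c$, and the minimum equals $c(1-a)$. $\square$

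The second theorem of [7] is designed for small sample sizes. It is stated there for $\alpha>n$, a restriction we do not need.

**Theorem 2** *Let $n\ge1$ and $\alpha>0$. Every adaptive allocation rule satisfies*

$$\max(R_n(\Theta),R_n(\Theta'))\ge\frac{n\Delta}{2}\,e^{-\alpha I}(1-p_{\alpha,n})\ge\frac{n\Delta}{2}\,\Lambda_{\alpha,n}.$$

**Example.** Let $f_{\theta_1}$ and $f_{\theta_1'}$ be normal with variance $\sigma^2$, so that $I=2\Delta^2/\sigma^2$. Under $\Theta'$, the sum defining $p_{\alpha,n}$ is normal with mean $-nI$ and variance $2nI$. Fix $n$ and $\Delta$, take $\alpha=I^{-3/4}$, and let $\sigma\to\infty$. Then $\alpha I\to0$ and $p_{\alpha,n}\to0$, so the bound tends to $n\Delta/2$, the regret of random guessing. This recovers the conclusion of [7] that no rule improves on random guessing uniformly over this family.

## 3 A Change-of-Measure Lemma

The following inequality is the only probabilistic step in the proof of Theorem 1.

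**Lemma 1** *For every $s>0$,*

$$(t_1+s)(t_2+s)\ge s(n+s)\,e^{-It_1}.$$

**Proof.** Let $Z=\prod_{i\le n:\,\phi_i=1}\ell(X_i)$. Under $\Theta$ and given $U$, the vector $(X_1,\ldots,X_n)$ has density

$$g(x)=\prod_{i:\,\phi_i=1}f_{\theta_1}(x_i)\prod_{i:\,\phi_i=2}f_{\theta_2}(x_i).$$

Its density $g'$ under $\Theta'$ has $\theta_1'$ in place of $\theta_1$. Thus $Zg'\le g$, with equality wherever $g'>0$, and so

$$E_{\Theta'}[(T_2+s)Z]\le t_2+s. \tag{3}$$

Since $\phi_i$ is independent of $Y_i$,

$$E_{\Theta'}[\log Z]=\sum_{i=1}^nP_{\Theta'}\{\phi_i=1\}\,E_{\Theta'}[\log\ell(Y_i)]=-It_1. \tag{4}$$

Now $(T_1+s)(T_2+s)=s(n+s)+T_1T_2\ge s(n+s)$. By (3), Jensen's inequality, and (4),

$$
\begin{aligned}
\log(t_1+s)+\log(t_2+s)
&\ge E_{\Theta'}\left[\log(T_1+s)\right]+E_{\Theta'}\left[\log\big((T_2+s)Z\big)\right]\\
&\ge\log\big(s(n+s)\big)-It_1. \qquad\square
\end{aligned}
$$

**Remark.** This remark is not used in the proofs. It explains why the argument of [7] has to be replaced. Lemma 1 of [7] asserts that

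$$P_\Theta\{T_1=k\}\ge e^{-\alpha I}(1-p_{\alpha,k})\,P_{\Theta'}\{T_1=k\}. \tag{5}$$

Its proof treats the rewards of arm 1 as if conditioning on $T_1=k$ left their law unchanged. From (5) it is deduced in [7] that

$$t_1\ge c(1-a)\qquad\text{or}\qquad t_2\ge(n-c)\,a\,\Lambda_{\alpha,c}. \tag{6}$$

Both statements can fail. Let arm 1 pay 0 with probability $\delta\in(0,1/4)$ under $\Theta$ and with probability $1/4$ under $\Theta'$, and let it pay 1 otherwise. Give arm 2 the mean halfway between the two means of arm 1. Consider the rule that pulls arm 1 until it pays 0, and arm 2 from then on. Take $n=4$, $c=3$, $a=1/16$, and $\alpha=7/2$. Since $\ell(0)=4\delta$ and $\ell(1)>1$,

$$e^{-I}=\ell(0)^{1/4}\ell(1)^{3/4}\ge\delta^{1/4},\qquad 1-p_{\alpha,k}\ge(3/4)^k.$$

For $k=1$, (5) would give $\delta\ge(3/16)\delta^{7/8}$, which is false for small $\delta$. Also, for small $\delta$,

$$t_1=\frac{175}{64}<\frac{180}{64}=c(1-a),
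\qquad
t_2\le6\delta<\frac{27}{1024}\,\delta^{7/8}\le(n-c)\,a\,\Lambda_{\alpha,c},$$

so (6) is false too. The proof below avoids (6) by comparing both $t_1$ and $t_2$ with a single number, the minimum in (1).

## 4 Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Let $b=\min\left(c(1-a),(n-c)ae^{-cI}\right)>0$, and suppose that $t_1\le b$ and $t_2\le b$. Lemma 1 with $s=b$ gives $4b^2\ge b(n+b)e^{-bI}$, so $be^{bI}>n/4$.

On the other hand, $e^{bI}\le e^{(1-a)cI}\le a+(1-a)e^{cI}$ by convexity. The definition of $b$ then gives

$$be^{bI}\le ab+(1-a)\,be^{cI}\le a(1-a)c+a(1-a)(n-c)=a(1-a)n\le\frac n4.$$

This contradiction proves (1). Inequality (2) follows because $\Lambda_{\alpha,c}\le e^{-\alpha I}\le e^{-cI}$. $\square$

**Proof of Theorem 2.** Let $\bar Z=\prod_{i=1}^n\ell(Y_i)$. The count $T_2$ is a function of $U$ and $(Y_i,W_i)_{i\le n}$, and only the law of the $Y_i$ depends on the configuration. Hence $E_{\Theta'}[T_2\bar Z]\le t_2$, as in (3). The event $\{\bar Z>e^{-\alpha I}\}$ has probability $1-p_{\alpha,n}$ under $\Theta'$, and on this event $T_1+T_2\bar Z\ge ne^{-\alpha I}$. Therefore

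$$2\max(t_1,t_2)\ge E_{\Theta'}\left[T_1+T_2\bar Z\right]\ge ne^{-\alpha I}(1-p_{\alpha,n})\ge n\Lambda_{\alpha,n}.$$

Multiplying by $\Delta/2$ gives the theorem. $\square$
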